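\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}\newcommand{\bO}{\mathbf O}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bSi}{\mathbf\Sigma}\newcommand{\bXi}{\mathbf\Xi}
\newcommand{\bGa}{\mathbf\Gamma}\newcommand{\bLa}{\mathbf\Lambda}
\newcommand{\E}{\mathbb E}\newcommand{\cS}{\mathcal S}\newcommand{\cK}{\mathcal K}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
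\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{The law of the non-spiked eigenvalues of sample covariance matrices with many spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, in total variation, the conditional law of the non-spiked eigenvalues of a real Gaussian sample covariance matrix given the $M$ spiked ones. The non-spiked population spectrum is bounded and otherwise arbitrary, the spikes $\alpha_i$ may lie anywhere between the phase transition and infinity, and both the dimension and $M$ may be proportional to the sample size $n$. The law is that of a Wishart spectrum with $n-M$ degrees of freedom, reweighted by a factor that James found in fixed dimension. The error is $O(n^{-1}\sum\alpha_i^{-3/2})$, up to an exponentially small term. Three exact thresholds follow. The two groups of eigenvalues are asymptotically independent if and only if $n^{-1}\sum\alpha_i^{-2}\to0$. The non-spiked group is in addition a Wishart spectrum with a shrunken covariance if and only if $\sum\alpha_i^{-2}\to0$, and no shrinkage is needed if and only if $\sum\alpha_i^{-1}\to0$. The same conditional law holds for arbitrary factors in white Gaussian noise.
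\end{abstract}

\section{Introduction}

High-dimensional data often consist of some strong components on top of noise, and many procedures remove the leading principal components and examine what is left. Consider the sample covariance matrix $\bB=n^{-1}\bSi^{1/2}\bX\bX'\bSi^{1/2}$, where $\bX$ is $p\times n$ with independent standardized entries and
\begin{equation}\label{model}
\bSi=\mathbf V\begin{pmatrix}\bD_1&0\\0&\bD_2\end{pmatrix}\mathbf V'.
\end{equation}
Here $\mathbf V$ is orthogonal, $\bD_1$ contains $M$ spiked eigenvalues, and $\bD_2$ contains the others. The eigenvalues of $\bB$ split into a spiked part $\lambda_1\ge\dots\ge\lambda_M$ and a bulk part $\lambda_{M+1}\ge\dots\ge\lambda_p$.

For bounded $\bSi$, the central limit theorem (CLT) for linear spectral statistics (LSS) $\sum f(\lambda_j)$ is due to Bai and Silverstein \cite{BS04}; see also \cite{NY,WSY}. Following work of Yin \cite{Yin} on polynomials, Liu, Bai, Hu and Song \cite{LBHS} treated diverging spikes. Their argument rests on two statements: the spikes shift a bulk LSS by a deterministic amount proportional to $M$, and the spiked and bulk LSS are asymptotically independent. These are stated for $M=o(n)$ in \cite{LBHS} and for fixed $M$ in the journal version \cite{LHBS}. Independence between leading eigenvalues and a smooth LSS was also proved in \cite{LHY,ZZPZ}. For the largest bulk eigenvalue, the Tracy--Widom limit is known for fixed $M$ \cite{BKYY} and, with diverging spikes, for $M=o(n^{1/6})$ \cite{CHP}.

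Each of these results concerns one type of statistic. In applications one would like to know the law of the whole bulk part. For example:
\begin{itemize}
\item \textit{\textbf{Number of factors}}: tests of the hypothesis that there are $M$ factors use $\lambda_{M+1}$, ratios of eigenvalue gaps, or combinations of these with LSS. The $M$ factor strengths are nuisance parameters.
\item \textit{\textbf{Residual sphericity}}: after $M$ components have been removed, it is tempting to treat the rest as a pure noise sample with $M$ fewer degrees of freedom. One needs to know how strong the components must be for this to be correct.
\end{itemize}

In fixed dimension there is a classical answer. Following Lawley \cite{Law} and G.~A.~Anderson \cite{And}, James \cite{Jam} showed that, for white noise and $n\to\infty$, the conditional density of the bulk part is approximately a Wishart density with $n-M$ degrees of freedom times $\prod_{i\le M<j}(\lambda_i-\lambda_j)^{1/2}$; see \cite[Chapter 9]{Mui}. The derivation applies Laplace's method to an integral over the orthogonal group of fixed dimension. In high dimension, a contour integral reduces the case of a single spike in white noise to a one-dimensional Laplace approximation \cite{DJO}.

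We prove that James's formula holds in total variation when $p$ is proportional to $n$, for general $\bD_2$ and for spikes down to the phase transition. The only further requirement is that all but $o(n)$ of the spikes diverge. We then find the exact range of validity of the independence of the two parts, and of the rule that each spike costs one degree of freedom. Unlike most of the papers above, we assume Gaussian noise. Some regularity is unavoidable in total variation, because discrete entries give a discrete spectrum.

The proof replaces Laplace's method by an exact identity. We run a matrix Brownian motion with drift $-\bSi^{-1}$ from $\bB$ and compare its eigenvalues with those of a block diagonal process. The density between the two is James's factor times the exponential of an explicit path functional. This functional can be large, but it hardly fluctuates. The use of Dyson Brownian motion for spherical integrals is familiar from \cite{GZ}, and our change of measure is a many-particle form of the one between Bessel processes of different indices \cite{Yor}. To keep the two groups apart we use the matrix concentration theorem of \cite{BBH} and a factorization in the spirit of \cite{Leh}.

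Section 2 sets out the notation and assumptions. Section 3 states the main results, Section 4 gives two applications, and Section 5 contains the proofs.

\section{Notations and assumptions}

Bold capitals denote matrices, $\bA'$ is the transpose, and $\|\bA\|$, $\|\bA\|_F$ are the spectral and Frobenius norms. The total variation distance is $d(P,Q)=\sup_A|P(A)-Q(A)|$. Write $\bD_1=\diag(\alpha_1,\dots,\alpha_M)$ and $\bD_2=\diag(t_1,\dots,t_q)$, both in decreasing order, and put
$$q=p-M,\qquad N=n-M,\qquad \tau_r=\sum_{i=1}^M\alpha_i^{-r}.$$
We fix $\delta\in(0,1)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\delta$.

\begin{assumption}
The entries of $\bX$ are independent real $N(0,1)$ variables.
\end{assumption}
\begin{assumption}
$1\le M<p\le n/\delta$, and $0<t_j\le1$ for all $j$.
\end{assumption}
\begin{assumption}
$\alpha_M\ge1+\delta$ and $\displaystyle\frac1n\sum_{j=1}^q\frac{t_j^2}{(\alpha_M-t_j)^2}\le1-\frac Mn-\delta$.
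\end{assumption}

\begin{remark}
For $M=o(n)$, Assumption 3 is a uniform version of the condition $\phi'(\alpha_M)>0$ in \cite{LBHS}. For $\bD_2=\bI$ it keeps $\alpha_M$ above $1+\sqrt{q/N}$, the threshold of \cite{BBP} with $N$ observations. It implies $N\ge\delta n$. The spikes need not be bounded or separated from one another.
\end{remark}

The last assumption excludes a degenerate bulk. It is used only to prove necessity.
\begin{assumption}
$\tr\bD_2^2\ge\delta n$.
\end{assumption}

Let $x=(\lambda_1,\dots,\lambda_M)$ and $y=(\lambda_{M+1},\dots,\lambda_p)$, with joint law $P$ and marginal laws $P_1$, $P_2$. For a kernel $Q_x$, let $P_1\otimes Q_x$ be the law under which $x\sim P_1$ and $y\mid x\sim Q_x$. Then $d(P,P_1\otimes Q_x)$ is the expected distance between $Q_x$ and the true conditional law of $y$ given $x$.

Let $\widetilde\bX$ be a $q\times N$ standard Gaussian matrix. Whenever $\bD(\theta)=(\bD_2^{-1}+\theta\bI/n)^{-1}$ is positive definite, let $W_\theta$ be the law of the ordered eigenvalues of
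$$n^{-1}\bD(\theta)^{1/2}\widetilde\bX\widetilde\bX'\bD(\theta)^{1/2}.$$
Thus $W_0$ is the spectrum of pure noise with $n-M$ degrees of freedom, and $W_\theta(dy)\propto e^{-\theta\sum y_j/2}\,W_0(dy)$. Finally, define the probability kernel
\begin{equation}\label{J}
J_x(dy)\propto L(x,y)\,W_0(dy),\qquad
L(x,y)=1_{\{y_1<x_M\}}\prod_{i=1}^M\prod_{j=1}^q\Big(1-\frac{y_j}{x_i}\Big)^{1/2}.
\end{equation}

\section{Main Results}

\begin{thm}\label{main}
Under Assumptions 1--3,
$$d(P,\,P_1\otimes J_x)\le \frac Cn\sum_{i=1}^M\alpha_i^{-3/2}+Ce^{-cn}.$$
\end{thm}

\begin{remark}
The kernel $J_x$ does not involve $\bD_1$. The error is $O(1/n)$ for fixed $M$. It tends to zero whenever $M=o(n)$, and also for $M$ proportional to $n$ if $\alpha_M\to\infty$ at any rate. For $\bD_2=\sigma^2\bI$, the $\min(q,N)$ nonzero coordinates of $y$ have under $J_x$ the density of James,
\begin{equation}\label{white}
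\mathrm{const}\cdot\prod_jy_j^{(|n-p|-1)/2}e^{-ny_j/(2\sigma^2)}\prod_{j<k}(y_j-y_k)\prod_{i,j}(x_i-y_j)^{1/2}.
\end{equation}
\end{remark}

Theorem \ref{main} leads to three successively simpler descriptions of the spectrum.

\begin{thm}\label{rates}
Under Assumptions 1--3, with $\theta(x)=\sum_{i\le M}\lambda_i^{-1}$,
\begin{align}
d(P,\,P_1\otimes P_2)&\le C(\tau_2/n)^{1/2}+Ce^{-cn},\label{r1}\\
d(P,\,P_1\otimes W_{\theta(x)})&\le C\tau_2+C\tau_{3/2}/n+Ce^{-cn},\label{r2}\\
d(P,\,P_1\otimes W_0)&\le C\tau_1+Ce^{-cn}.\label{r3}
\end{align}
\end{thm}

None of the three resulting conditions can be weakened.

\begin{thm}\label{iff}
Consider a sequence of models satisfying Assumptions 1--4, with $n\to\infty$.
\begin{itemize}
\item[(a)] $d(P,P_1\otimes P_2)\to0$ if and only if $\tau_2/n\to0$.
\item[(b)] $d(P,P_1\otimes W_{\theta_n})\to0$ for some deterministic $\theta_n$ if and only if $\tau_2\to0$.
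\item[(c)] $d(P,P_1\otimes W_0)\to0$ if and only if $\tau_1\to0$.
\end{itemize}
\end{thm}

\begin{remark}
If all spikes are of order $\alpha$, the conditions read $\alpha\gg\sqrt{M/n}$, $\alpha\gg\sqrt M$ and $\alpha\gg M$. For white noise, the laws $W_\theta$ are exactly the rescalings of $W_0$. Independence also fails below the phase transition: for one subcritical spike in white noise, $(\lambda_1,\lambda_2)$ has the same joint limit as with no spike \cite{BV}, and this limit is not a product law.
\end{remark}

When the noise is white, the factors need not be Gaussian.

\begin{thm}\label{factor}
Let $\bB=(\bA+n^{-1/2}\bX)(\bA+n^{-1/2}\bX)'$, where $\bX$ is as in Assumption 1 and $\bA$ is a deterministic $p\times n$ matrix of rank $M\ge1$. Let $a_1\ge\dots\ge a_M$ be the nonzero eigenvalues of $\bA\bA'$. Suppose that $p\le n/\delta$, $\min(q,N)\ge\delta n$ and $a_M\ge\sqrt{qN}/n+\delta$. Then, with $\bD_2=\bI$ in \eqref{J},
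$$d(P,\,P_1\otimes J_x)\le\frac Cn\sum_{i=1}^Ma_i^{-2}+Ce^{-cn}.$$
\end{thm}

\begin{remark}
Since $J_x$ does not depend on $\bA$, the bound can be averaged over any random $\bA$ that is independent of $\bX$ and satisfies the hypotheses. The factors may therefore be heavy-tailed or serially dependent.
\end{remark}

\section{Applications}

First consider the hypothesis that there are $M$ factors and that the noise is white with unknown variance $\sigma^2$. Under \eqref{white}, the conditional law of $y$ given $x$ and $\sum_jy_j$ contains no unknown parameter. For any statistic of the eigenvalues, let $\pi$ be its randomized $p$-value computed from this conditional law.

\begin{cor}
If the data divided by $\sigma$ satisfy the hypotheses of Theorem \ref{main} with $\bD_2=\bI$, or those of Theorem \ref{factor}, then $\sup_{0\le u\le1}|\Pr(\pi\le u)-u|$ is at most the bound in that theorem. In particular it is at most $CM/n$, whatever the statistic.
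\end{cor}
\begin{proof}
Under $P_1\otimes J_x$ the variable $\pi$ is exactly uniform.
\end{proof}

Next, limit theorems for unspiked Wishart matrices transfer to the bulk part. Let $F^{c,H}$ be the Marchenko--Pastur law with ratio $c$ and population distribution $H$.

\begin{cor}
Suppose that Assumptions 1--3 hold, $\tau_2\to0$, $q/N\to c_0\in(0,\infty)$, and the spectral distribution of $(N/n)\bD_2$ converges to $H$. Let $H_n$ be the spectral distribution of $(N/n)\bD(\theta(x))$. For $f$ analytic near $[0,(1+\sqrt{c_0})^2]$,
$$\sum_{j>M}f(\lambda_j)-q\int f\,dF^{q/N,H_n}$$
converges to the normal law of \cite[Theorem 1.1]{BS04} for real Gaussian data with parameters $(c_0,H)$. If $\bD_2=\bI$, then
$$\frac{(n+\theta(x))\lambda_{M+1}-(\sqrt N+\sqrt q)^2}{(\sqrt N+\sqrt q)(N^{-1/2}+q^{-1/2})^{1/3}}$$
converges to the real Tracy--Widom law. Both statistics are asymptotically independent of $x$.
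\end{cor}
\begin{proof}
By \eqref{r2} we may assume that $y\mid x\sim W_{\theta(x)}$. By \eqref{good} below, $\theta(x)/n\to0$ in probability. Now apply \cite{BS04} and \cite{Joh} conditionally on $x$.
\end{proof}

\begin{remark}
For pervasive factors, $\alpha_i\asymp n$, the corollary allows $M$ proportional to $n$. It also shows that the bulk correction of \cite{LBHS}, which is linear in $M$, does not extend to all $M=o(n)$. For $\bD_2=\bI$ and $f(u)=u^2$, the mean under $W_0$ is $qN(N+q+1)/n^2$. This contains the term $qM^2/n^2$, which diverges for $M\gg\sqrt n$ however large the spikes are.
\end{remark}

\section{Technical proofs}

\subsection{Preliminary definitions and lemmas}

By rotational invariance we take $\bSi=\diag(\bD_1,\bD_2)=\diag(\sigma_1,\dots,\sigma_p)$. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-Ce^{-cn}$.

Let $(\bG_s)_{s\ge0}$ be a symmetric $p\times p$ Brownian motion, independent of $\bX$, with variances $s/n$ off the diagonal and $2s/n$ on it. Doob's inequality and Gaussian concentration give $\sup_{s\le T}\|\bG_s\|\le(C+r)\sqrt T$ with probability at least $1-e^{-cnr^2}$. Taking $T=2^k$ and $r=2^{k/4}$, and adding the usual bound for $\|\bX\|$, we have w.o.p.
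\begin{equation}\label{norms}
\|\bG_s\|\le C(1+s)^{3/4}\ \text{ for all }s\ge0,\qquad \|\bX\|^2\le Cn.
\end{equation}
If $k\le(1-\delta/2)n$, the least singular value $\varsigma_k$ of the first $k$ rows of $n^{-1/2}\bX$ satisfies \cite{CD}
\begin{equation}\label{smin}
\Pr(\varsigma_k\le u)\le(Cu)^{n-k+1}.
\end{equation}

Let $\mathsf g$ be a finite-dimensional standard Gaussian measure, and let $\mathsf g[h]$ be the probability measure proportional to $h\,d\mathsf g$.

\begin{lemma}\label{tilt}
Let $L\ge0$ be bounded and log-concave, and let $\cK$ be convex. Whenever the measures below are defined:
\begin{itemize}
\item[(a)] if $F$ is $\Lambda$-Lipschitz on $\cK$, then $d(\mathsf g[L1_\cK],\mathsf g[L1_\cK e^F])\le\Lambda/2$;
\item[(b)] if $L$ is even and $\cK=-\cK$, then $\mathsf g[L](\cK^c)\le\mathsf g(\cK^c)$.
\end{itemize}
\end{lemma}
\begin{proof}
By the Bakry--\'Emery criterion \cite{BGL}, $\mathsf g[L1_\cK]$ satisfies the Gaussian logarithmic Sobolev inequality. Hence the relative entropy of $\mathsf g[L1_\cK e^F]$ with respect to it is at most $\Lambda^2/2$, and Pinsker's inequality gives (a). The Gaussian correlation inequality \cite{Roy} states that $\mathsf g(\cK\cap\cK')\ge\mathsf g(\cK)\mathsf g(\cK')$ for symmetric convex sets. Integrating it over the sets $\cK'=\{L>u\}$ gives (b).
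\end{proof}

We now introduce the two processes that we compare. The first is
$$\bZ_s=\bB+\bG_s-s\bSi^{-1},\qquad s\ge0.$$
Its ordered eigenvalues are $z(s)=(x(s),y(s))\in\mathbb R^M\times\mathbb R^q$, and $\mathbb P$ is the law of this path. The second is
$$\bZ^\circ_s=\diag(\bB_1,\bS)+\bG_s^\circ-s\bSi^{-1}.$$
Here $\bB_1$ is the upper left $M\times M$ block of $\bB$, $\bS=n^{-1}\bD_2^{1/2}\widetilde\bX\widetilde\bX'\bD_2^{1/2}$ is independent of $(\bX,\bG)$, and $\bG^\circ$ is the block diagonal part of $\bG$. The two blocks of $\bZ^\circ$ are independent. Let $\mathbb Q_1$ and $\mathbb Q_2$ be the laws of their ordered eigenvalue paths.

\begin{lemma}\label{identity}
On the set of paths with $x_M(s)>y_1(s)$ for all $s\ge0$,
$$d\mathbb P=\mathrm{const}\cdot L(x(0),y(0))\,e^{\Phi}\,d(\mathbb Q_1\otimes\mathbb Q_2),\qquad
\Phi=\frac1{2n}\int_0^\infty\sum_{i,j}\frac{ds}{(x_i(s)-y_j(s))^2}.$$
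\end{lemma}

\begin{proof}
For $z=(x,y)$ put $d_{ij}=x_i-y_j$, $V(z)=\prod d_{ij}$ and $U(z)=(2n)^{-1}\sum d_{ij}^{-2}$. We identify vectors with diagonal matrices.

\emph{Step 1: change of measure.} Let $a_1>\dots>a_p$. The eigenvalues $\xi(t)$ of $a+\bG_t$ never collide, and they form the unique solution of Dyson's equation \cite[Section 4.3]{AGZ}
$$d\xi_k=\sqrt{2/n}\,d\beta_k+\frac1n\sum_{l\ne k}\frac{dt}{\xi_k-\xi_l},$$
where the $\beta_k$ are independent standard Brownian motions. The eigenvalues $\xi^\circ(t)$ of $a+\bG^\circ_t$, listed block by block, solve the same equation with the sum restricted to the other indices $l\sim k$ of the same block. Their generator is
$$\mathcal L=\frac1n\sum_k\Big(\partial_k^2+\sum_{l\sim k}\frac{\partial_k}{z_k-z_l}\Big).$$
The two drifts differ by $(2/n)\nabla\psi$, where $\psi=\frac12\log V$. Put
$$\Pi=\sum_i\sum_{j\ne j'}\frac1{d_{ij}d_{ij'}}+\sum_j\sum_{i\ne i'}\frac1{d_{ij}d_{i'j}}.$$
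Differentiating, and symmetrizing in $k,l$ in the last sum, we find
$$\sum_k\partial_k^2\psi=-\sum d_{ij}^{-2},\qquad
|\nabla\psi|^2=\frac12\sum d_{ij}^{-2}+\frac\Pi4,\qquad
\sum_k\sum_{l\sim k}\frac{\partial_k\psi}{z_k-z_l}=-\frac\Pi4.$$
Thus $\mathcal LV^{1/2}=-UV^{1/2}$. Apply Girsanov's theorem up to the exit times from compact subsets of $\{z_1>\dots>z_p\}$, and let these subsets increase. This gives
\begin{equation}\label{girs}
\E\Big[\Psi(\xi)e^{-\int_0^1U(\xi)dt}\Big]=\E\Big[\Psi(\xi^\circ)\big(V(\xi^\circ(1))/V(a)\big)^{1/2}\Big]
\end{equation}
for every $\Psi\ge0$ on $C([0,1],\mathbb R^p)$ that vanishes unless the gap $\min_t(z_M(t)-z_{M+1}(t))$ is positive.

\emph{Step 2: conditioning on the endpoint.} Write $a+\bG_t=(1-t)a+t\bH+\widehat\bG_t$. The bridge $\widehat\bG_t=\bG_t-t\bG_1$ is independent of $\bH=a+\bG_1$, whose density is proportional to $\exp(-n\|\bH-a\|_F^2/4)$. Substitute $\bH=\bO\lambda\bO'$. The Jacobian is the Vandermonde determinant $\Delta(\lambda)$ for the full matrix, and $\Delta(\lambda)/V(\lambda)$ for the block diagonal one. So \eqref{girs} gives, for almost every ordered $\lambda$,
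\begin{multline}\label{bridge}
\int_{O(p)}e^{\frac n2\tr a\bO\lambda\bO'}\,\E\Big[\Psi(\xi^{\bO})e^{-\int_0^1U(\xi^{\bO})dt}\Big]d\bO\\
=\frac{\mathrm{const}}{\sqrt{V(a)V(\lambda)}}\int_{O(M)\times O(q)}e^{\frac n2\tr a\bO\lambda\bO'}\,\E\big[\Psi(\xi^{\circ,\bO})\big]d\bO.
\end{multline}
Here $\xi^{\bO}$ is the eigenvalue path of $(1-t)a+t\bO\lambda\bO'+\widehat\bG_t$, $\xi^{\circ,\bO}$ is its block analogue, and the constant depends only on $n,p,M$.

Suppose that $\Psi$ is bounded and continuous, and vanishes when the gap is below some positive number. Then both sides of \eqref{bridge} are continuous in $(a,\lambda)$. Hence \eqref{bridge} holds for all weakly ordered $a,\lambda$ with $a_M>a_{M+1}$ and $\lambda_M>\lambda_{M+1}$. By a monotone class argument it then holds at these points for every $\Psi$ allowed in \eqref{girs}.

\emph{Step 3: the Wishart endpoint.} Take $a=-\bSi^{-1}$. Let $\nu_{p,n}$ be the image of Lebesgue measure on $p\times n$ matrices $\bY$ under the ordered spectrum of $\bY\bY'$. Then $\bB$ is distributed as $\bO\lambda\bO'$, where $(\bO,\lambda)$ has law proportional to $e^{\frac n2\tr a\bO\lambda\bO'}d\bO\,\nu_{p,n}(d\lambda)$. The same holds for $\bB_1$ and $\bS$, with $\nu_{M,n}$ and $\nu_{q,N}$.

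On its $\min(p,n)$ nonzero coordinates, $\nu_{p,n}$ has density proportional to $\Delta(\lambda)\prod\lambda_k^{(|n-p|-1)/2}$. Since $|N-q|=|n-p|$, we get, both for $p\le n$ and for $p>n$,
$$\nu_{p,n}(dx,dy)\propto1_{\{x_M>y_1\}}V(x,y)\prod_ix_i^{-q/2}\;\nu_{M,n}(dx)\,\nu_{q,N}(dy).$$
Integrate \eqref{bridge} against this measure. On the right the extra factors combine to $V^{1/2}\prod x_i^{-q/2}=L$.

Finally, divide the matrix paths by $t$ and put $s=(1-t)/t$. Then $\widehat\bG_t/t$ is a copy of $\bG_s$, so the paths become $\bZ_s$ and $\bZ_s^\circ$. Since $U$ is homogeneous of degree $-2$ and $ds=-dt/t^2$, the integral $\int_0^1U\,dt$ becomes $\Phi$.
\end{proof}

The next two lemmas show that the groups of eigenvalues do stay apart. In both, the constants depend only on $K$.

\begin{lemma}\label{inertia}
Let $\bXi$ be a symmetric matrix of order at most $Kn$, whose entries on and above the diagonal are independent centered normal variables with variances at most $K/n$. Put $\cS(\bQ)=\E\,\bXi\bQ\bXi$. Let $\bR$ be symmetric and invertible with $\|\bR\|\le K$. Suppose that
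$$\cS(\bR\bE\bR)\preceq(1-1/K)\bE\quad\text{for some }\bE\text{ with }K^{-1}\bI\preceq\bE\preceq K\bI.$$
Then w.o.p. the matrix $\bR^{-1}+\cS(\bR)-\bXi$ has no eigenvalue in $[-c,c]$, and has as many negative eigenvalues as $\bR$.
\end{lemma}

\begin{proof}
Write $\bXi=\sum g_k\bA_k$ with independent standard normal $g_k$. Let $l_k$ be the creation operators on the full Fock space, so that $l_k^*l_j=\delta_{kj}$, and put $\mathsf L=\sum\bA_k\otimes l_k$. We identify a matrix $\bQ$ with $\bQ\otimes1$. Then $\mathsf L^*\bQ\mathsf L=\cS(\bQ)$.

Under our variance bound, \cite[Theorem 2.10]{BBH} says the following. For any deterministic symmetric $\bA_0$ and any $r\ge0$, with probability at least $1-e^{-r^2}$, every eigenvalue of $\bA_0-\bXi$ lies within
$$C\big(n^{-1/4}(\log n)^{3/4}+rn^{-1/2}\big)$$
of the spectrum of $\bA_0-\mathsf L-\mathsf L^*$. In particular $\|\bXi\|\le C$ w.o.p.

For $0\le u\le1$ we have the factorization
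$$\bR^{-1}+u^2\cS(\bR)-u(\mathsf L+\mathsf L^*)=(1-u\bR\mathsf L)^*\,\bR^{-1}\,(1-u\bR\mathsf L).$$
The hypothesis gives $\|\bE^{1/2}\bR\mathsf L\bE^{-1/2}\|^2\le1-1/K$. So the right side is invertible, and its inverse has norm at most $C$. Apply the cited theorem, with $r$ a small multiple of $\sqrt n$, at the points of a fine fixed grid of values of $u$. The matrix $\bR^{-1}+u^2\cS(\bR)-u\bXi$ is $C$-Lipschitz in $u$, so w.o.p. it has no eigenvalue in $[-c,c]$ for any $u\in[0,1]$. Its number of negative eigenvalues is therefore the same at $u=1$ as at $u=0$.
\end{proof}

For an array $(h_k)_{k\le p}$ write $\av h=n^{-1}\sum_kh_k$.

\begin{lemma}\label{gap}
Let $\bSi=\diag(\sigma_k)$ be any positive definite diagonal matrix of order $p\le Kn$. Let $b\in[1/K,K]$ satisfy $|b-\sigma_k|\ge1/K$ for all $k$, and let $M\ge0$ be the number of $\sigma_k>b$. Put
$$\rho_k=\frac{\sigma_k}{b-\sigma_k},\qquad \ell(s)=b(1+\av\rho)-\frac sb,$$
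and suppose that $\av{\rho^2}\le1-1/K$. Then w.o.p., for all $s\ge0$, exactly $M$ eigenvalues of $\bZ_s$ exceed $\ell(s)$, and none is within $c(1+s)$ of $\ell(s)$.
\end{lemma}

\begin{proof}
Note that $|\rho_k|\le C$. Compress $\bZ_s$ to the coordinates with $\sigma_k<b$, and then to those with $\sigma_k>b$. By interlacing and \eqref{norms},
$$z_{M+1}(s)\le C(1+s)^{3/4}-s/b-cs,\qquad z_M(s)\ge-C(1+s)^{3/4}-s/b+cs.$$
This proves the claim for $s\ge s_0$, where $s_0$ is a large constant.

On $[0,s_0]$ it suffices to prove the claim for each fixed $s$, with uniform constants. Indeed, if $s'\le s\le s''$ are consecutive points of a grid of small fixed mesh $\varepsilon$, then w.o.p. $\bZ_{s''}-C\sqrt\varepsilon\,\bI\preceq\bZ_s\preceq\bZ_{s'}+C\sqrt\varepsilon\,\bI$. So fix $s\le s_0$.

\emph{The matrix $\bR$.} For $\gamma>0$ put $w_k=\gamma\sigma_k/(\gamma\sigma_k+s/b)\in(0,1]$. A negative $\rho_k$ is less than $-1$, so it is at least $-\rho_k^2$. Hence
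\begin{equation}\label{pos}
1+\av{\rho},\quad 1+\av{w\rho},\quad 1+\av{w^2\rho}\ \in\ [1/K,C].
\end{equation}
By the intermediate value theorem we can choose $\gamma\in[1/K,C]$ with $\gamma=1+\av{w\rho}$. Put
$$r_k=\frac{w_k\rho_k}{\gamma\sigma_k},\qquad \bR=\diag(r_1,\dots,r_p,\gamma\bI_n),\qquad
\bXi=\begin{pmatrix}\bG_s&\bY\\\bY'&0\end{pmatrix},$$
where $\bY=n^{-1/2}\bSi^{1/2}\bX$. Then $\bR$ has $M$ negative entries, $|r_k|\le C/(1+\sigma_k)$, and
$$sr_k=b(1-w_k)\rho_k,\qquad r_k^{-1}=\gamma b-\gamma\sigma_k+s/\sigma_k-s/b.$$
For $\bQ=\diag(Q_1,\dots,Q_p,Q_0\bI_n)$, the matrix $\cS(\bQ)$ is diagonal. Its first $p$ entries are $s\av Q+\sigma_kQ_0+sQ_k/n$, and its last $n$ entries equal $\av{\sigma Q}$. Since $\gamma b+s\av r=b(1+\av\rho)$ and $\gamma^{-1}+\av{\sigma r}=1$, we obtain
\begin{equation}\label{lin}
\bR^{-1}+\cS(\bR)-\bXi=\begin{pmatrix}\ell(s)\bI+s\bSi^{-1}-\bG_s+O(1/n)&-\bY\\-\bY'&\bI_n\end{pmatrix}.
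\end{equation}
The Schur complement of $\bI_n$ in this matrix is $\ell(s)\bI-\bZ_s+O(1/n)$.

\emph{The matrix $\bE$.} Let $h=1/(2K)$, define $\mu$ by $\mu(1+\av{w^2\rho})=\av{w(1-w)\rho^2}+h$, and put
$$E_k=\mu+\frac{(1-\mu)\sigma_k}b,\qquad E_0=\frac{1-\mu-h/2}{b\gamma^2},\qquad \bE=\diag(E_1,\dots,E_p,E_0\bI_n).$$
By \eqref{pos}, $\mu\ge c$. Using $b\rho_k^2/\sigma_k=\rho_k^2+\rho_k$, we compute
\begin{align*}
s\av{r^2E}&=\gamma^{-1}\av{w(1-w)(\rho^2+\mu\rho)}=\mu-h/\gamma,\\
b\gamma^2\av{\sigma r^2E}&=\av{w^2(\rho^2+\mu\rho)}=\av{w\rho^2}+h-\mu\le1-\mu-h.
\end{align*}
Since $\rho_k^2+\rho_k\ge0$, we have $\rho_k^2+\mu\rho_k\ge(1-\mu)\rho_k^2$. The second line therefore gives $(1-\mu)(1-\av{w^2\rho^2})\ge h$, so $1-\mu\ge h$. Thus $E_k\asymp1+\sigma_k$ and $E_0\asymp1$. The two lines now show that $\cS(\bR\bE\bR)\preceq(1-c)\bE$ for large $n$.

\emph{Conclusion.} Let $\bLa=\diag((\bI+\bSi)^{-1/2},\bI_n)$. The matrices $\bLa\bXi\bLa$, $\bLa^{-1}\bR\bLa^{-1}$ and $\bLa\bE\bLa$ satisfy the hypotheses of Lemma \ref{inertia}. As $\|\bLa\|\le1$, w.o.p. the matrix \eqref{lin} is invertible with $M$ negative eigenvalues, and it remains so after any symmetric perturbation of norm less than $c$. Perturbing the upper left block, we see that both matrices $(\ell(s)\pm c/2)\bI-\bZ_s$ are invertible with exactly $M$ negative eigenvalues. This is the claim at time $s$.
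\end{proof}

\subsection{Proof of Theorem \ref{main}}

By H\"older's inequality, $\tau_r/n\ge(\tau_1/n)^r$ for $r\ge1$. In Theorems \ref{main} and \ref{rates} we may therefore assume that $n$ is large and that $\tau_1/n$ is below a small constant depending on $\delta$. Otherwise the bounds are trivial.

\emph{Step 1: a barrier between the two groups.} The function
$$b\mapsto \frac Nn-\frac1n\sum_j\frac{t_j^2}{(b-t_j)^2}$$
is at least $3\delta/4$ at $b_*=\min(\alpha_M,1+2/\delta)$, and it is $C$-Lipschitz on $[1+\delta/2,\infty)$. Fix $b=b_*-c\ge1+\delta/2$ at which it is at least $\delta/2$. Then $\alpha_i-b\ge c\alpha_i$. So the spikes contribute $M/n+O(\tau_1/n)$ to $\av{\rho^2}$ and $-M/n+O(\tau_1/n)$ to $\av\rho$. In particular $\av{\rho^2}\le1-\delta/4$, and Lemma \ref{gap} applies. By \eqref{pos}, $\ell_0:=\ell(0)\in[c,C]$.

Lemma \ref{gap} gives $x_i(s)-\ell(s)\ge c(1+s)$ w.o.p. Compression to the first block, with \eqref{norms} and \eqref{smin}, gives $x_i(s)-\ell(s)\ge c\alpha_i-C(1+s)$. Take a convex combination of these two bounds. For a suitable $c_1=c_1(\delta)>0$, the sets
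\begin{align*}
\mathcal A&=\{x(\cdot):x_i(s)\ge\ell(s)+c_1(\alpha_i+s)\text{ for all }i,s\},\\
\cK&=\{y(\cdot):y_1(s)\le\ell(s)\text{ for all }s\}
\end{align*}
then satisfy
\begin{equation}\label{PK}
\mathbb P(\mathcal A\times\cK)\ge1-Ce^{-cn}.
\end{equation}
Since also $\lambda_i\le\alpha_i\|\bX\|^2/n$, we have w.o.p.
\begin{equation}\label{good}
\lambda_{M+1}\le\ell_0,\qquad \ell_0+c_1\alpha_i\le\lambda_i\le C\alpha_i\quad(i\le M).
\end{equation}

Now multiply the second block of $\bZ_s^\circ$ by $n/N$. The result is the process $\bZ$ for sample size $N$ and covariance $\bD_2$, at time $ns/N$. Lemma \ref{gap} applies to it with the same $b$ and no spikes. After scaling back, its barrier is
$$b\Big(\frac Nn+\frac1n\sum_j\frac{t_j}{b-t_j}\Big)-\frac sb=\ell(s)+O(\tau_1/n).$$
The margin in the lemma absorbs the last term, so
\begin{equation}\label{QK}
\mathbb Q_2(\cK)\ge1-Ce^{-cn}.
\end{equation}

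\emph{Step 2: removing $e^\Phi$.} Condition $\mathbb P$ on $\mathcal A\times\cK$, and fix a path $x(\cdot)\in\mathcal A$. By Lemma \ref{identity}, the conditional law of $y(\cdot)$ is $\mathbb Q_2[L1_\cK e^\Phi]$, in the notation of Lemma \ref{tilt}. We claim that
\begin{equation}\label{claim}
d\big(\mathbb Q_2[L1_\cK e^\Phi],\,\mathbb Q_2[L1_\cK]\big)\le C\tau_{3/2}/n.
\end{equation}

Write $\bZ^{(2)}_s=\bS+\bG^{(2)}_s-s\bD_2^{-1}$ for the second block of $\bZ^\circ_s$. Then $\Phi=\int_0^\infty\tr F_s(\bZ^{(2)}_s)\,ds$, where $F_s(u)=(2n)^{-1}\sum_i(x_i(s)-u)^{-2}$. For $u\le\ell(s)$,
$$|F_s'(u)|\le\frac Cn\sum_i(\alpha_i+s)^{-3}.$$
Let $\cK_k$ impose the barrier only at the times in $2^{-k}\mathbb Z\cap[0,k]$, and let $\Phi_k$ be the right Riemann sum of $\Phi$ on this grid. These depend on a finite standard Gaussian vector $\omega$, made up of $\widetilde\bX$ and the normalized increments of $\bG^{(2)}$. The map $\widetilde\bX\mapsto\bS$ is matrix convex. Hence $\cK_k$ is convex in $\omega$, and
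$$L=1_{\{\|\bS\|<x_M(0)\}}\prod_i\det\big(\bI-\bS/x_i(0)\big)^{1/2}$$
is log-concave.

On $\cK_k$ we have $\|\bS\|\le\ell_0$. So at each grid time, $\omega\mapsto\bZ_s^{(2)}$ is $C\sqrt{(1+s)/n}$-Lipschitz on $\cK_k$ in Frobenius norm. By the Hoffman--Wielandt inequality, the Lipschitz constant of $\Phi_k$ on $\cK_k$ is at most
$$C\sqrt{\frac qn}\;\frac1n\sum_i\int_0^\infty(\alpha_i+s)^{-5/2}ds\le\frac{C\tau_{3/2}}n.$$
Lemma \ref{tilt}(a) gives \eqref{claim} for $(\cK_k,\Phi_k)$. As $k\to\infty$, we have $\cK_k\downarrow\cK$ and $\Phi_k\to\Phi$ on $\cK$, while $0\le\Phi_k\le Cn$ on $\cK_k$. Dominated convergence proves \eqref{claim}.

\emph{Step 3: removing the barrier.} For fixed $\bG^{(2)}$, the set $\cK$ is symmetric and convex in $\widetilde\bX$. The function $L$ is even in $\widetilde\bX$ and does not depend on $\bG^{(2)}$. By Lemma \ref{tilt}(b) and \eqref{QK},
$$d\big(\mathbb Q_2[L1_\cK],\mathbb Q_2[L]\big)=\mathbb Q_2[L](\cK^c)\le\mathbb Q_2(\cK^c)\le Ce^{-cn}.$$
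Under $\mathbb Q_2[L]$ the law of $y(0)$ is $J_{x(0)}$. Average over $x(\cdot)$, and remove the conditioning on $\mathcal A\times\cK$ by \eqref{PK}. This proves the theorem.\qed

\subsection{Proof of Theorem \ref{rates}}

For a concave nonincreasing $g:[0,\infty)\to[-\infty,0]$ that is smooth on $[0,\ell_0]$, let $W[g]\propto e^{\sum g(y_j)}W_0$. The weight $e^{\tr g(\bS)}$ is even and log-concave in $\widetilde\bX$. By Lemma \ref{tilt}(b) and \eqref{QK}, conditioning $W[g]$ on $\|\bS\|\le\ell_0$ changes it by at most $Ce^{-cn}$. On this convex set, $\tr(g-\tilde g)(\bS)$ has Lipschitz constant at most $C\sup_{[0,\ell_0]}|g'-\tilde g'|$. So for two such functions Lemma \ref{tilt}(a) gives
\begin{equation}\label{comp}
d(W[g],W[\tilde g])\le C\sup_{[0,\ell_0]}|g'-\tilde g'|+Ce^{-cn}.
\end{equation}

For $\theta\ge0$, the law $W_\theta$ corresponds to $g(u)=-\theta u/2$. The kernel $J_x$ corresponds to $g_x(u)=\frac12\sum_i\log(1-u/x_i)$, with $g_x(u)=-\infty$ for $u\ge x_M$. If $x$ satisfies \eqref{good} and $u\in[0,\ell_0]$, then
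$$|g_x'(u)|\le C\tau_1,\qquad \Big|g_x'(u)+\frac{\theta(x)}2\Big|=\frac12\sum_i\frac u{x_i(x_i-u)}\le C\tau_2.$$
Together with Theorem \ref{main}, this proves \eqref{r2} and \eqref{r3}.

For \eqref{r1}, let $\widehat\bB$ be an independent copy of $\bB$, with spiked part $\hat x$. By the triangle inequality and convexity,
\begin{equation}\label{ind}
d(P,P_1\otimes P_2)\le2\,d(P,P_1\otimes J_x)+\E\,d(J_x,J_{\hat x}).
\end{equation}
Let $\chi$ be a smooth function equal to $0$ below $\ell_0+c_1/2$ and to $1$ above $\ell_0+c_1$. Put $f_u(\lambda)=\chi(\lambda)/(\lambda-u)$ and $D(u)=\tr f_u(\bB)-\tr f_u(\widehat\bB)$. By \eqref{good} and \eqref{comp},
\begin{equation}\label{ind2}
\E\,d(J_x,J_{\hat x})\le C\,\E|D(0)|+C\int_0^{\ell_0}\E|D'(u)|\,du+Ce^{-cn}.
\end{equation}

We need a variance bound that is uniform in the size of the spikes. Put
$$\bGa=n^{-1}\bX\bX'+\bSi^{-1},\qquad \zeta=(1+2\varsigma_M^{-2})(1+\|\bX\|^2/n).$$
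By \eqref{smin}, each fixed moment of $\zeta$ is bounded for large $n$. For $v=(v_1,v_2)\in\mathbb R^M\times\mathbb R^q$ we have $v'\bGa v\ge|\bX'v|^2/n+|v_2|^2$ and $\sqrt n\,\varsigma_M|v_1|\le|\bX'v|+\|\bX\||v_2|$. Therefore
\begin{equation}\label{zeta}
\bGa\succeq\zeta^{-1}\bI,\qquad\text{or equivalently}\qquad\bSi\preceq\zeta(\bB+\bI).
\end{equation}
If $f$ is $f_u$ or $\partial_uf_u$ with $u\in[0,\ell_0]$, then $|f'(\lambda)|\le C\lambda^{-2}1_{\{\lambda>\ell_0\}}$. The Gaussian Poincar\'e inequality, \eqref{zeta} and \eqref{good} give
$$\Var\tr f(\bB)\le\frac4n\E\tr\big(\bSi\bB f'(\bB)^2\big)\le\frac Cn\E\Big[\zeta\sum_{\lambda_k>\ell_0}\lambda_k^{-2}\Big]\le\frac{C\tau_2}n+Ce^{-cn}.$$
Insert this into \eqref{ind2} and \eqref{ind}. Since $\tau_{3/2}/n\le\tau_1/n\le(\tau_2/n)^{1/2}$, we obtain \eqref{r1}.\qed

\subsection{Proof of Theorem \ref{iff}}

Sufficiency in (a) and (c) is contained in Theorem \ref{rates}. If $\tau_2\to0$, then \eqref{r1} and \eqref{r2} give $\E\,d(P_2,W_{\theta(x)})\to0$, so some value of $\theta(x)$ serves as $\theta_n$ in (b).

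We turn to necessity. Constants may now depend on the sequence. By Assumption 4, at least $3\delta n/4$ of the $t_j$ are at least $\delta/2$. Compress $\bB$ to its first $M+\lfloor\delta n/2\rfloor$ coordinates and use \eqref{smin}. This gives, w.o.p.,
\begin{equation}\label{low}
\lambda_{M+\lfloor\delta n/2\rfloor}\ge c.
\end{equation}

\emph{Necessity in (a).} Suppose that $\tau_2/n\ge c$ along a subsequence. Then at least $cn$ spikes are bounded, so $\lambda_{M-\lfloor cn\rfloor}\le C$ w.o.p. We construct a statistic of $x$ and a statistic of $y$ that remain correlated.

First we truncate. For an integer $A\ge1$, let $\bB_A$ and $\bGa_A$ be formed from $\min(\bSi,A)$ and the same $\bX$. Then $0\preceq\bGa_A-\bGa\preceq\bI/A$. The matrix
$$\bT=\bI-n^{-1}\bGa^{-1/2}\bX\bX'\bGa^{-1/2}$$
is orthogonally similar to $(\bB+\bI)^{-1}$. For $f$ with $f'\in C_c^\infty(0,\infty)$,
$$\nabla_\bX\tr f(\bB)=\frac2n\bGa^{-1/2}k(\bT)\bGa^{-1/2}\bX,\qquad\text{where }k\Big(\frac1{1+\lambda}\Big)=(1+\lambda)f'(\lambda).$$
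Both facts follow from the polar decomposition $(\bB+\bI)^{-1/2}\bSi^{1/2}=\bO\bGa^{-1/2}$. By \eqref{zeta}, truncation changes $\bGa^{-1/2}$ and $\bT$ by at most $C\zeta^C/A$ in spectral norm. A Lipschitz function acts in a Lipschitz way on symmetric matrices in Frobenius norm. Hence the gradient above has norm at most $C_f\zeta^C$, and truncation changes it by at most $C_f\zeta^C/A$. By the Poincar\'e inequality, the centered versions of $\tr f(\bB)$ and $\tr f(\bB_A)$ have bounded fourth moments, uniformly in $A$, and
\begin{equation}\label{trunc}
\Var\big(\tr f(\bB)-\tr f(\bB_A)\big)\le C_f/A^2.
\end{equation}

Pass to a subsequence along which $p/n\to c_*$, $M/n\to\mu_*$, and, for every $A$, the spectral distribution of $\min(\bSi,A)$ converges to some $H_A$. Then $n^{-1}\#\{k:\lambda_k(\bB_A)>u\}$ converges in probability, for $u>0$, to $\bar F_A(u)=\pi^{-1}\int_u^\infty\Im\underline m_A$, where \cite{BS10}
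$$z=-\frac1{\underline m_A}+c_*\int\frac{t\,dH_A(t)}{1+t\underline m_A}.$$
Taking imaginary parts gives $c_*\int|t\underline m_A/(1+t\underline m_A)|^2dH_A\le1$. By the Cauchy--Schwarz inequality, $|z\underline m_A(z)|\le1+\sqrt{c_*}$. So the functions $\bar F_A$, which increase with $A$, converge to a continuous function $\bar F$ on $(0,\infty)$. By the bound on the change in $\bT$, $\bar F$ is the limiting counting function of $\bB$.

By \eqref{low} and the bound on $\lambda_{M-\lfloor cn\rfloor}$, there are $0<u_1<u_2<u_3<u_4$ with
$$\bar F(u_1)>\bar F(u_2)>\mu_*>\bar F(u_3)>\bar F(u_4).$$
Choose smooth nondecreasing $f$ and $g$ with $\{f'>0\}=(u_3,u_4)$ and $\{g'>0\}=(u_1,u_2)$. With probability tending to one, $\tr f(\bB)$ equals a function of $x$ and $\tr g(\bB)$ equals a function of $y$.

By \cite[(1.17)]{BS04}, extended to smooth functions in \cite{NY}, the centered pair $(\tr f(\bB_A),\tr g(\bB_A))$ is asymptotically normal with covariance
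$$\frac1{2\pi^2}\iint f'(u)g'(v)\log\Big(1+\frac{4\,\Im\underline m_A(u)\,\Im\underline m_A(v)}{|\underline m_A(u)-\underline m_A(v)|^2}\Big)du\,dv.$$
Since $|\underline m_A|\le C$ on $[u_1,u_4]$, this is at least $c\int f'\,|d\bar F_A|\int g'\,|d\bar F_A|$, which has a positive limit as $A\to\infty$. By \eqref{trunc} and the moment bounds, the covariance of $\tr f(\bB)$ and $\tr g(\bB)$ stays bounded away from zero. If $d(P,P_1\otimes P_2)\to0$, every limit law of the centered pair would be a product, and the fourth moment bounds would force this covariance to zero. This proves necessity in (a).

\emph{Necessity in (b) and (c).} Suppose that $d(P,P_1\otimes W_{\theta_n})\to0$. Then $d(P,P_1\otimes P_2)\to0$, so $\tau_2/n\to0$ by (a). By Theorem \ref{main} there are deterministic points $x$, satisfying the bounds in \eqref{good}, with $d(J_x,W_{\theta_n})\to0$.

From now on let $\bD=\bD(\theta_n)=\diag(d_j)$ and $\bS=n^{-1}\bD^{1/2}\widetilde\bX\widetilde\bX'\bD^{1/2}$. By \eqref{good} and \eqref{low}, $c\le\|\bS\|\le\ell_0$ with probability tending to one. Hence $c\le\|\bD\|\le C$. It follows that $\theta_n\le Cn$, so $\bD\succeq c\bD_2$ and $\tr\bD^2\ge cn$.

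The density $dJ_x/dW_{\theta_n}$ is proportional to $e^{-\tr f(\bS)}$, where
$$f(u)=-\frac12\sum_i\log\Big(1-\frac u{x_i}\Big)-\frac{\theta_nu}2.$$
So $\tr f(\bS)$, minus a constant, tends to zero in probability. Also $c\tau_2\le f''\le C\tau_2$ on $[0,\ell_0]$. We show that $\Lambda:=\sup_{[0,\ell_0]}|f'|\to0$. This will finish the proof. Indeed $c\tau_2\le f'(\ell_0)-f'(0)$, and if $\theta_n=0$ then $c\tau_1\le f'(0)$.

Suppose that $\Lambda\ge c$ along a subsequence. Let $u_0$ minimize $|f'|$ on $[0,\ell_0]$. On this interval $|f'(u)|\ge|f'(u_0)|+c\tau_2|u-u_0|$, while $\Lambda\le|f'(u_0)|+C\tau_2$. As $f'$ is increasing, we get
\begin{equation}\label{mono}
(u-u_0)f'(u)/\Lambda\ge c(u-u_0)^2,\qquad 0\le u\le\ell_0.
\end{equation}
Extend $f/\Lambda$ from $[0,\ell_0]$ to a $C^1$ function $\tilde f$ with $|\tilde f'|\le1$ that is constant beyond $\ell_0+1$. Then $F=\tr\tilde f(\bS)$ is $C$-Lipschitz in $\widetilde\bX$ and asymptotically constant in probability. By Gaussian concentration, $\Var F\to0$.

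The statistic $R=\frac12\tr(\bS-u_0\bI)^2$ is a polynomial of degree four in $\widetilde\bX$ with bounded variance. Its Hermite expansion gives
$$|\E\av{\nabla F,\nabla R}|\le4(\Var F\,\Var R)^{1/2}\to0,$$
where the brackets now denote the Euclidean inner product. On the other hand, when $\|\bS\|\le\ell_0$, \eqref{mono} gives
$$\av{\nabla F,\nabla R}=\frac4n\tr\big(\bD\bS\tilde f'(\bS)(\bS-u_0\bI)\big)\ge c|\nabla R|^2.$$
Both gradients have bounded fourth moments, so the Poincar\'e inequality yields $\E\av{\nabla F,\nabla R}\ge c\Var R-o(1)$. For $j<k$ and $a<b$, the orthonormal Hermite monomial $\tilde x_{ja}\tilde x_{j b}\tilde x_{ka}\tilde x_{kb}$ has coefficient $2d_jd_k/n^2$ in $R$. Therefore
$$\Var R\ge\frac4{n^4}\binom N2\sum_{j<k}d_j^2d_k^2\ge c.$$
This contradiction shows that $\Lambda\to0$.\qed

\subsection{Proof of Theorem \ref{factor}}

We follow the proof of Theorem \ref{main}, now running the noise itself as a Brownian motion. We may assume that $\bA$ is diagonal, that $n$ is large, and that $\eta=n^{-1}\sum a_i^{-1}$ is below a small constant. Let $\bX_t$, $0\le t\le1$, be a $p\times n$ matrix of independent standard Brownian motions. Let $z(t)=(x(t),y(t))$ be the $\min(p,n)$ squared singular values of $\bY_t=\bA+n^{-1/2}\bX_t$.

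\emph{Change of measure.} Started from distinct positive values, squared singular values do not collide, and they form the unique solution of \cite{Bru,GM}
$$dz_k=2\sqrt{z_k/n}\,d\beta_k+\frac1n\Big(|n-p|+1+\sum_{l\ne k}\frac{2z_k}{z_k-z_l}\Big)dt.$$
Restricting the sum to $l\sim k$ gives two independent processes of the same type, for matrices of sizes $M\times(M+|n-p|)$ and $q\times N$. Let $\mathcal L$ be their joint generator. The omitted drift is $(4z_k/n)\partial_k\psi$, with $\psi=\frac12\log V$ as before.

In $\mathcal LV^{1/2}$ the constant drift contributes nothing, since $\sum_k\partial_k\psi=0$. The terms with three distinct indices cancel, because
$$\frac{x_i/d_{ij}-x_{i'}/d_{i'j}}{x_i-x_{i'}}=-\frac{y_j}{d_{ij}d_{i'j}},\qquad
\frac{y_j/d_{ij}-y_{j'}/d_{ij'}}{y_j-y_{j'}}=\frac{x_i}{d_{ij}d_{ij'}}.$$
What remains is $\mathcal LV^{1/2}=-UV^{1/2}$, with $U=(2n)^{-1}\sum(x_i+y_j)/d_{ij}^2$. So \eqref{girs} holds with this $U$. It extends by continuity, as in Lemma \ref{identity}, to the initial value $(a_1,\dots,a_M,0,\dots,0)$. Up to a factor that depends only on $x(1)$, we have $V(z(1))^{1/2}=L(x(1),y(1))$.

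\emph{Barrier.} Put
$$b=\frac{\sqrt{qN}}n+\frac\delta2,\qquad \ell(t)=\frac{(b+tq/n)(b+tN/n)}b.$$
For fixed $t$ let $u=b+tq/n$ and $v=b/u$. In Lemma \ref{inertia} take
$$\bR=\begin{pmatrix}u\bI_p&-\bA\\-\bA'&v\bI_n\end{pmatrix}^{-1},\qquad
\bXi=\frac1{\sqrt n}\begin{pmatrix}0&\bX_t\\\bX_t'&0\end{pmatrix},$$
and $\bE=\diag(u\sqrt{N/n}\,\bI_p,\,v\sqrt{q/n}\,\bI_n)$. The matrix $\bR$ consists of $q$ entries $1/u$, $N$ entries $1/v$, and $M$ blocks
$$\frac1{b-a_i}\begin{pmatrix}v&\sqrt{a_i}\\\sqrt{a_i}&u\end{pmatrix}.$$
Each block is bounded, has one negative eigenvalue, and contributes $O(1/a_i)$ to the diagonals of $\bR$ and $\bR\bE\bR$. Moreover $\cS(\bQ)=(t/n)\diag(\tr\bQ_{22}\,\bI_p,\tr\bQ_{11}\,\bI_n)+O(\|\bQ\|/n)$. Up to errors of norm $O(\eta+1/n)$, therefore,
$$\bR^{-1}+\cS(\bR)-\bXi=\begin{pmatrix}\ell(t)\bI_p&-\bY_t\\-\bY_t'&\bI_n\end{pmatrix},\qquad
\cS(\bR\bE\bR)=\frac{t\sqrt{qN}}{nb}\,\bE.$$
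So Lemma \ref{inertia} applies. Using a finite grid in $t$, and Weyl's bound $\sqrt{x_i(t)}\ge\sqrt{a_i}-C$, we get w.o.p.
$$y_1(t)\le\ell(t),\qquad x_i(t)\ge\ell(t)+ca_i\qquad(0\le t\le1,\ i\le M).$$
The $q\times N$ process started from zero also stays below $\ell(t)$ w.o.p. This follows from the usual norm bound for Gaussian matrices, since
$$\ell(t)-\frac tn(\sqrt q+\sqrt N)^2=\frac{(b-t\sqrt{qN}/n)^2}b\ge c.$$

\emph{Conclusion.} Fix an upper path satisfying the bounds above. As a set of $q\times N$ Brownian paths, $\cK=\{y_1(t)\le\ell(t)\text{ for all }t\}$ is symmetric and convex, and $L(x(1),y(1))$ is even and log-concave. On $\cK$ we have $|\partial U/\partial y_j|\le Cn^{-1}\sum a_i^{-2}$. Hence the Riemann sums of $\int_0^1U\,dt$ have Lipschitz constant at most $Cn^{-1}\sum a_i^{-2}$ in the normalized increments. Discretize time as in Section 5.2. Lemma \ref{tilt}(a) removes the factor $\exp\int_0^1U\,dt$, and Lemma \ref{tilt}(b) removes the barrier. The resulting law of $y(1)$, padded with zeros if $p>n$, is $J_{x(1)}$.\qed

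\end{document}
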